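\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{Random Biobjective Problems on Uniform Matroids:\\ Connectedness of the Efficient Set Sets In\\ at Exchange Size $\Theta(\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficient set of a biobjective matroid problem can be non-connected, but numerical studies have rarely found this in random instances. We show that these observations do not extend to large instances. Consider a uniform matroid on $n$ elements whose rank is a constant fraction of $n$, with all coefficients of both objectives independent and uniform on $[0,1]$. With probability tending to one, the efficient set is non-connected, and it remains so if any fixed number of elements may be exchanged in one step. We also determine the order of the neighborhood size that restores connectedness. Exchanges of $K\log\log n$ elements connect the entire efficient set, whereas exchanges of $\kappa\log\log n$ elements leave polynomially many efficient bases isolated. Here $K$ and $\kappa$ are positive constants.
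\end{abstract}

\section{Introduction}

If the efficient set of a multiobjective combinatorial optimization problem is connected, then neighborhood search can generate all of it from a single efficient solution. For matroids, Ehrgott \cite{Ehr} proved that the supported efficient bases are connected by single swaps. Bachtler et al.\ \cite{BFR} recently placed this fact in a general algorithmic framework. The complete efficient set need not be connected. Counterexamples are due to Ehrgott and Klamroth \cite{EK} for spanning trees, and to Gorski, Klamroth and Ruzika \cite{GKR} for several knapsack problems, including uniform matroids. On the positive side, Gorski, Klamroth and Sudhoff \cite{GKS} proved connectedness for all matroids when one of two objectives has binary coefficients. Their approach was extended to M-convex functions by Fukuda et al.\ \cite{FIN}.

The counterexamples leave open what happens in typical instances, and this has been studied numerically, see \cite{GKR,LPF}. The experiments in \cite{GKS} concern uniform matroids on $20$ elements with negatively correlated integer coefficients. For each coefficient range, at most $13$ out of $300\,000$ instances were non-connected. Its authors raise the possibility that such instances become more frequent as $n$ grows, and report that tests with $30$ and $50$ elements were inconclusive.

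Other features of random instances are well understood. The expected number of efficient solutions is polynomial \cite{BV,BRV}, and optimal knapsack solutions differ from the greedy solution only within a small core of items \cite{Lue82,GMS}. These results do not tell us whether an efficient solution has an efficient neighbor. We are not aware of an earlier result that determines the limiting probability of connectedness for a standard random model.

\paragraph*{Contribution.}
We settle this question for uniform matroids with independent, uniformly distributed coefficients. With high probability, the smallest exchange size that connects the efficient set is $\Theta(\log\log n)$, see Theorem~\ref{t:main}. In particular, the probability of connectedness under single swaps tends to zero.

The following heuristic explains the order of magnitude. A basis that is expected to be dominated by $\Lambda$ others should be efficient with probability about $e^{-\Lambda}$. There are polynomially many relevant bases, so efficient bases occur with $\Lambda$ up to order $\log n$. An exchange of $k$ typical elements lowers $\Lambda$ by a factor $e^{\Theta(k)}$, so efficient neighbors appear once $k$ has order $\log\log n$. The main work lies in controlling the strong dependence between the domination events.

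Our proofs use several existing ideas: the core of a random knapsack instance \cite{Lue82,GMS}, counting by maximum entropy distributions \cite{BH}, Odlyzko's analysis of the span of random vectors \cite{Odl}, and Lueker's covering of an interval by random translates \cite{Lue98}.

\paragraph*{Organization of the paper.}
Section~\ref{s:prelim} collects definitions and probabilistic tools. Section~\ref{s:problem} states the main theorem and describes the problem near a supported basis. Section~\ref{s:count} identifies the cost level at which bases cease to be efficient. The upper bound is proven in Section~\ref{s:upper} and the lower bound in Section~\ref{s:lower}. Section~\ref{s:concl} concludes.

\section{Matroid and Probability Preliminaries}\label{s:prelim}

\subsection{Uniform Matroids and Efficient Bases}

The bases of the uniform matroid $\mathcal U_{r,n}$ are the $r$-element subsets of $E=\{1,\dots,n\}$. We identify sets with their indicator vectors and extend functions on $E$ linearly to sets and vectors. Given $c,b:E\to\R$, a basis $B'$ \emph{dominates} $B$ if $c(B')\le c(B)$ and $b(B')\le b(B)$, with at least one strict inequality. A basis is \emph{efficient} if it is not dominated. It is \emph{supported} if it minimizes $u_\lambda=c+\lambda b$ for some $\lambda>0$.

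The \emph{adjacency graph} $G_k$ has the efficient bases as its vertices, and distinct $B,B'$ are adjacent if $|B\setminus B'|\le k$. Connectedness in the sense of \cite{GKS} is connectedness of $G_1$.

\subsection{Probabilistic Tools}

A subspace of dimension $j$ contains at most $q^j$ vectors with entries in a given set of $q$ numbers, since $j$ suitable coordinates determine the others. We also use the Littlewood--Offord inequality \cite{Erd} in the following form. Consider independent $0/1$ variables whose means are bounded away from $0$ and $1$. A linear combination with at least $t$ non-zero coefficients then takes any given value with probability $O(t^{-1/2})$. This follows from the case of fair coins by writing each variable as a mixture of a fair coin and constants.

\begin{lemma}\label{l:anti}
Let the $w_e$ be independent with densities at most $\phi$, and let $v_1,\dots,v_j$ be linearly independent integer vectors. Then $\Pr(|w(v_i)|\le\eta\text{ for all }i)\le(2\phi\eta)^j$.
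\end{lemma}
\begin{proof}
Choose $j$ coordinates on which the vectors form a non-singular matrix, and condition on the remaining $w_e$. The determinant of this matrix has absolute value at least $1$.
\end{proof}

The next lemma is a local limit estimate of a standard type.

\begin{lemma}\label{l:local}
There is an absolute constant $R_0$ with the following property. Fix $d\in\{1,2\}$ and $\beta\geq 1$, and let $L\to\infty$. Let $X$ contain each element $e$ of a finite set independently with probability $p_e$. Let $s_e\in\{\pm1\}$ and $g_e\in\R^d$ satisfy $\sum_ep_e(1+|g_e|^2)=O(L)$. Suppose that on a set $\Gamma$ the $p_e$ are bounded away from $0$ and $1$, $|g_e|\le\beta$, and
\[
\sum_{e\in\Gamma}(\theta_0s_e+\langle\theta,g_e\rangle)^2\ge\Omega(L)\,(\theta_0^2+|\theta|^2)\qquad\text{for all }(\theta_0,\theta)\in\R\times\R^d .
\]
Then the following holds for $(\sigma,z)\in\Z\times\R^d$.
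\begin{itemize}
\item[(i)] $\Pr(s(X)=\sigma,\ |g(X)-z|\le1\mid X\setminus\Gamma)=O(L^{-(d+1)/2})$.
\item[(ii)] If $(\sigma,z)$ is within $O(\sqrt L)$ of the mean of $(s(X),g(X))$, then\\ $\Pr(s(X)=\sigma,\ |g(X)-z|\le R_0\beta)=\Omega(L^{-(d+1)/2})$.
\end{itemize}
\end{lemma}
\begin{proof}
Rescale so that $\beta=1$. By Chebyshev's inequality, the contribution of $X\setminus\Gamma$ is within $O(\sqrt L)$ of its mean with probability at least $1/2$. After conditioning on $X\setminus\Gamma$, we may thus assume that $\Gamma$ is the whole ground set.

Let $\chi$ be a real Schwartz function on $\R^d$ with $\chi(0)\ne0$ whose Fourier transform is supported in the ball of radius $1/2$. Put $\psi=\chi^2$ for (i) and $\psi(t)=(R_0^2-|t|^2)\chi(t)^2$ for (ii), with $R_0$ so large that $\int\psi>0$. If $\varphi$ is the characteristic function of $(s(X)-\sigma,g(X)-z)$, then
\[
\mathbb E\bigl[\mathbf 1_{s(X)=\sigma}\,\psi(g(X)-z)\bigr]=(2\pi)^{-d-1}\int_{|\theta_0|\le\pi,\,|\theta|\le1}\hat\psi(\theta)\,\varphi(\theta_0,\theta)\,d\theta_0\,d\theta .
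\]
On this domain $|\theta_0s_e+\langle\theta,g_e\rangle|\le\pi+1<2\pi$, and hence $|\varphi|\le\exp(-\Omega(L)(\theta_0^2+|\theta|^2))$. Rescale the variables by $\sqrt L$, expand $\log\varphi$ to second order, and apply dominated convergence. Up to an error $o(L^{-(d+1)/2})$, the expectation equals $\int\psi$ times the density at $(\sigma,z)$ of the normal distribution with the mean and covariance of $(s(X),g(X))$. All eigenvalues of this covariance are $\Theta(L)$. The first $\psi$ is non-negative and is positive near $0$, which gives (i). The second is bounded and is non-positive outside the ball of radius $R_0$, which gives (ii).
\end{proof}

\section{Problem Formulation and Notation}\label{s:problem}

Fix $\rho\in(0,1/2]$ and let $\rho n\le r\le(1-\rho)n$. We minimize $(c(B),b(B))$ over the bases of $\mathcal U_{r,n}$, where the $2n$ coefficients $c(e),b(e)$ are independent and uniform on $[0,1]$. Constants may depend on $\rho$, logarithms are natural, and events of probability zero are ignored. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

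\begin{theorem}\label{t:main}
There are constants $K,\kappa>0$ such that, with high probability,
\begin{itemize}
\item[(a)] $G_k$ is connected for all $k\ge K\log\log n$, and
\item[(b)] $G_k$ has at least $n^{1/200}$ isolated vertices for all $k\le\kappa\log\log n$.
\end{itemize}
\end{theorem}

\subsection{Coordinates at a Supported Basis}

Fix $\lambda\in(0,1]$ and put
\[
N=n\lambda,\qquad L=\log N,\qquad \ell=\log L,\qquad h=\rho/16 .
\]
Estimates involving $N$ refer to $N\to\infty$ and are uniform in $n\ge N$. Let $A_\lambda$ consist of the $r$ elements with the smallest values of $u_\lambda$, and let $\tau$ be the largest of these values. The \emph{reduced cost} of $e$ is $x_e=n|u_\lambda(e)-\tau|$. Its \emph{side} is $s_e=-1$ if $e\in A_\lambda$, and $s_e=1$ otherwise.

A set $S$ is \emph{balanced} if $s(S)=0$, and a \emph{swap} is a balanced set of two elements. A balanced set $S$ stands for the basis $A_\lambda\triangle S$, and we apply the terms efficient and dominated to it accordingly. Note that $x(S)=n(u_\lambda(A_\lambda\triangle S)-u_\lambda(A_\lambda))$.

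Given all values $u=u_\lambda(e)$, the $b(e)$ are independent and uniform on the intervals $I(u)=[0,1]\cap[(u-1)/\lambda,u/\lambda]$. For a constant $C_0$, \emph{layer} $i\geq 0$ is the set $\{e:iC_0L\le x_e<(i+1)C_0L\}$. The \emph{core} is the union of the layers $i\le L^2$. We require the following, with a further constant $C_1$.
\begin{itemize}
\item[(R1)] For some $b_0$, the intervals $I(u_\lambda(e))$ of all core elements contain $[b_0-h,b_0+h]$.
\item[(R2)] Every layer of the core has between $100L/h$ and $C_1L$ elements on each side.
\end{itemize}
The \emph{weight} of $e$ is $w_e=s_e(b(e)-b_0)$. The weight of a core element is thus uniform on an interval of length at most $1$ that contains $[-h,h]$. A balanced set $X\neq S$ dominates a balanced set $S$ if and only if
\begin{equation}\label{e:dom}
0\le w(S)-w(X)\le\frac{x(S)-x(X)}N .
\end{equation}

By (R2), uniformly for $t\ge0$ and for $\beta>0$ bounded away from $0$,
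\begin{equation}\label{e:tail}
\sum_{e\in\text{core},\ x_e\ge tL}\exp(-\beta x_e/L)=O(L\exp(-\beta t)).
\end{equation}
Put $C_2=80C_0$ and $\cS=\{X\subseteq E:x(X)\le C_2L^2\}$. By (R2), the sets in $\cS$ have at most $C_3L$ elements for a constant $C_3$. By \eqref{e:tail}, at most $\exp(\beta C_2L+O(Le^{-\beta t}))$ of them avoid all elements with $x_e<tL$. Hence $|\cS|=N^{O(1)}$. Taking $\beta$ small and then $t$ large, we also obtain a union $P$ of a constant number of initial layers such that $|P|\ge(4C_3+2)L$ and at most $N^{1/50}$ sets of $\cS$ avoid $P$.

A vector $X_1-X_2+X_3-X_4$ with all $X_i\in\cS$ is \emph{sparse} if it has at most $\delta L$ non-zero entries in $P$. We fix $\delta\in(0,1/4)$ so small that there are at most $N^{1/10}$ possibilities for its entries in $P$. Then there are at most $N^{1/4}$ sparse vectors. The last two requirements involve a constant $\varepsilon>0$.
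\begin{itemize}
\item[(R3)] At most $\delta L/4$ elements have $x_e\le\varepsilon L$.
\item[(R4)] At most four elements have $x_e\le1/N$.
\end{itemize}
We call $u_\lambda$ \emph{regular} if (R1)--(R4) hold.

\begin{lemma}\label{l:reg}
The constants $C_0$, $C_1$ and then $\varepsilon$ can be chosen such that $u_\lambda$ is regular with probability $1-O(N^{-4})$.
\end{lemma}
\begin{proof}
The density of $u_\lambda(e)$ at $u$ is $|I(u)|\le1$. With probability $1-e^{-\Omega(n)}$, its distribution function at $\tau$ lies in $[\rho/2,1-\rho/2]$. Then $\rho/2\le\tau\le1+\lambda-\rho/2$. If $\tau\le(1+\lambda)/2$, it follows that $I(u)\supseteq[\rho/8,\rho/4]$ whenever $|u-\tau|=O(L^3/n)$. The other case is symmetric. This gives (R1).

Condition on $A_\lambda$, on $\tau$, and on the element attaining $\tau$. On either side, the number of further elements with $x_e$ in a given interval of length $z$, within the range of the core, is binomial with mean $\Theta(z)$. Chernoff bounds give (R2). Condition (R3) fails with probability at most $O(\varepsilon/\delta)^{\delta L/4-1}$, and (R4) fails with probability $O(N^{-4})$.
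\end{proof}

In all remaining lemmas and propositions, we condition on a regular $u_\lambda$, so that only the weights are random. We call a vector $v$ \emph{small} if $|w(v)|\le L^3/N$.

\begin{lemma}\label{l:sparse}
With probability at least $1-N^{-1/2}$, no non-zero sparse vector is small. With probability at least $1-N^{-4}$, at most $D_0=5^7$ sparse vectors are small.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:anti}, the probability that there are $j$ linearly independent small sparse vectors is at most $(N^{1/4}L^3/(hN))^j\le N^{-j/2}$. Take $j=1$ and $j=8$, and note that all entries lie in $\{-2,\dots,2\}$.
\end{proof}

\section{The Critical Level of Reduced Costs}\label{s:count}

In this section we find a level of reduced costs at which about $N$ balanced sets have bounded weight. We show that sets of bounded weight somewhat above this level are always dominated. We also bound the probability of many simultaneous dominations below it.

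\subsection{A Product Measure}

To \emph{round the weights with mesh $\omega$}, we divide the range of each core weight into $\lceil1/\omega\rceil$ equal cells and replace the weight by the midpoint of its cell. Given the rounded weights, the true weights are independent with densities $O(1/\omega)$.

Let $\bar w$ be the rounding with mesh $1/L$, so that $|w(X)-\bar w(X)|\le C_3$ for $X\in\cS$. By (R2) and Chernoff bounds, the following holds with probability at least $1-N^{-4}$.
\begin{itemize}
\item[(W)] In each layer of the core, each of the four sign patterns of $(s_e,\bar w_e)$ is taken by at least $L$ elements with $|\bar w_e|\ge h/3$.
\end{itemize}
Put $a_e=(x_e/L,s_e,\bar w_e)$ and $y_0=1/(20C_0)$.

\begin{lemma}\label{l:gibbs}
Assume (W) and let $L/2\le H\le3L/2$. There are $\xi\in(0,C_2L/2]$ and $y\in\R^3$ with $y_1\ge y_0$ and $|y|=O(1)$ with the following property. Let $X$ contain each core element independently with probability $p_e=1/(1+\exp\langle y,a_e\rangle)$. Then $a(X)$ has mean $(\xi,0,0)$, and each subset $X$ of the core has probability
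\begin{equation}\label{e:gibbs}
\exp\bigl(-H+y_1\xi-\langle y,a(X)\rangle\bigr).
\end{equation}
The same holds in $\R^2$ for $a_e=(x_e/L,s_e)$, without assuming (W).
\end{lemma}
\begin{proof}
For $0<\xi<C_2L$ let
\[
F_\xi(y)=y_1\xi+\sum_{e\in\text{core}}\log\bigl(1+\exp(-\langle y,a_e\rangle)\bigr).
\]
For every $y$, each layer has at least $L$ elements with $y_2s_e+y_3\bar w_e\le-|y_2|-h|y_3|/3$. If $y_1\le y_0$, those in the layers $0,\dots,19$ contribute at least $20L\log(1+e^{-1})\ge6L$. If $y_1<0$, those in layer $80$ contribute a further $C_2L|y_1|\geq|y_1|\xi$. So $F_\xi(y)\ge6L$ for $y_1\le y_0$. For all $y$ we have $F_\xi(y)\ge y_1\xi$.

Thus $\inf_yF_\xi(y)$ is a finite concave function of $\xi$, hence continuous, and it is at least $2L$ at $\xi=C_2L/2$. By (R3) and \eqref{e:tail},
\[
F_{\alpha L}(\beta,0,0)\le\alpha\beta L+\delta L+O(Le^{-\beta\varepsilon})<L/2
\]
for a large constant $\beta$ and a small constant $\alpha>0$. Choose $\xi\in[\alpha L,C_2L/2]$ at which the infimum equals $H$. On the set $\{F_\xi\le2L\}$ we have $y_0\le y_1\le2/\alpha$, and the contribution of layer $0$ then bounds $y_2$ and $y_3$. The infimum is therefore attained at a bounded $y$. Now $\nabla F_\xi(y)=0$ gives the mean, and $F_\xi(y)=H$ gives \eqref{e:gibbs}. For the last statement, put $y_3=0$ throughout and use (R2).
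\end{proof}

We have $p_e=\Theta(\exp(-y_1x_e/L))$. All $p_e$ are bounded away from $1$, and on $P$ they are also bounded away from $0$. Lemma~\ref{l:local} applies with $g_e=(x_e/L,\bar w_e)$ or $g_e=x_e/L$, respectively, and with layer $1$ as $\Gamma$. Indeed, for every $(\theta_0,\theta)$ there is a sign pattern on which the summands of $\theta_0s_e+\langle\theta,g_e\rangle$ all have the same sign.

Until the end of Section~\ref{s:upper}, we let $\mu$ denote the measure of Lemma~\ref{l:gibbs} in $\R^3$ for
\[
H=L-10\ell,
\]
and $\xi,y$ its parameters. They depend on $\bar w$.

\subsection{Simultaneous Coincidences}

Lemma~\ref{l:anti} applies only to linearly independent vectors. The next lemma shows that pairwise distant vectors can be treated as independent, apart from a bounded number of them.

\begin{lemma}\label{l:key}
Condition on $\bar w$ satisfying (W). For every constant $C$ there is a constant $D$ with the following property. Let $m\le L/\sqrt\ell$ and $\theta\ge0$, and let $Y_1,\dots,Y_m\in\cS$ agree outside a set of at most $L/\sqrt\ell$ elements. Consider the event that there are $X_1,\dots,X_m\in\cS$ such that
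\begin{itemize}
\item $\mu(X_i)\ge e^\theta L^5/N$ and $v_i=X_i-Y_i$ is small for all $i$, and
\item $v_i-v_j$ is not sparse for $i\ne j$.
\end{itemize}
Its probability is at most $N^{-C}+Ne^{-\theta(m-D)}$.
\end{lemma}
\begin{proof}
Let $P'$ consist of the elements of $P$ on which all $Y_i$ agree, and put $Z_i=(X_i\triangle Y_1)\cap P'$. On $P'$, the vector $v_i$ arises from $Z_i$ by changing the signs of the coordinates in $Y_1$. So linearly independent $Z_i$ give linearly independent $v_i$. On the event in question, any two $Z_i$ differ in at least $\delta L/2$ coordinates. Since $|Z_i|\le2C_3L$ and $|P'|\ge(4C_3+1)L$, the same is true of $Z_i$ and $\mathbf 1-Z_j$.

Let $(Z_i)_{i\in I}$ be linearly independent, with $|I|\le m$. A \emph{witness} is a $0/1$ vector in their span that differs from every $Z_i$ and every $\mathbf 1-Z_i$, $i\in I$, in at least $\delta L/2$ coordinates. Call the family \emph{rich} if it has at least $D$ witnesses.

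\emph{Claim. For a suitable $D$, independent samples $(X_i)_{i\in I}$ from $\mu$ give a rich family with probability at most $N^{-C-1}$.}

In this experiment all entries of the $Z_i$ are independent, with means in $[\gamma,1-\gamma]$ for a constant $\gamma>0$. Define the support of a witness as the set of indices with non-zero coefficient.

First consider witnesses with support of size at least $t$. The coefficients of a witness are determined by its values on $|I|$ coordinates on which the $Z_i$ form a non-singular matrix. There are $\binom{|P'|}{|I|}2^{|I|}=N^{o(1)}$ choices for these coordinates and values, because $|I|=o(L)$. Fix a choice and expose the $Z_i$ on these coordinates. By the Littlewood--Offord inequality, each remaining coordinate of the linear combination lies in $\{0,1\}$ with probability $O(t^{-1/2})$, independently of the others. For a large constant $t$, such a witness thus exists with probability at most $N^{-C-2}$.

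Now suppose there are $D=2^{tg}+1$ witnesses with supports of size less than $t$, where $g$ is a constant. A span of at most $tg$ vectors contains fewer than $D$ of them. So we can choose $g$ witnesses such that each support contains an index that is in none of the earlier supports. There are $L^{O(1)}$ possibilities for the supports. There are $O(1)$ possibilities for the coefficients, which solve non-singular $0/1$ systems of size less than $t$. Fix the supports and the coefficients.

For each of the $g$ witnesses in turn, expose the remaining vectors of its support, and let $Z$ be the last of them. Before $Z$ is exposed, the witness has the form $\alpha Z+U$ with $\alpha\ne0$ and $U$ known. A coordinate $e$ admits both values of $Z_e$ only if $(\alpha,U_e)$ is $(1,0)$ or $(-1,1)$. The witness then agrees with $Z$ on all such coordinates, or with $\mathbf 1-Z$ on all of them. So at least $\delta L/2$ coordinates must admit at most one value. The total probability is at most $L^{O(1)}(1-\gamma)^{g\delta L/2}$, which is at most $N^{-C-2}$ for large $g$. This proves the claim.

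On the event of the lemma, let $I$ index a maximal linearly independent subfamily of $Z_1,\dots,Z_m$. Either $|I|\ge m-D$, or this subfamily is rich. For fixed $(X_i)_{i\in I}$, Lemma~\ref{l:anti} bounds the probability that all these $v_i$ are small by
\[
(L^5/N)^{|I|}\le e^{-\theta|I|}\prod_{i\in I}\mu(X_i).
\]
Summing over the admissible $(X_i)_{i\in I}$ and over the $2^m\le N$ sets $I$ completes the proof.
\end{proof}

\subsection{Domination above the Critical Level}

\begin{proposition}\label{p:dense}
There are a constant $C_4$ and an event of probability $1-O(N^{-4})$, determined by the core weights, on which (W) holds and every balanced set $S$ of either of the following kinds is dominated:
\begin{itemize}
\item[(i)] $|w(S)|\le4$ and $x(S)\ge L(\xi+C_4\ell)$,
\item[(ii)] $|w(S)|\le L^{2/3}$ and $S\notin\cS$.
\end{itemize}
\end{proposition}
\begin{proof}
Call $e$ \emph{fresh} if $x_e\ge C'\ell L$. By \eqref{e:tail}, we can choose the constant $C'$ such that a sample from $\mu$ contains a fresh element with probability at most $L^{-2}$.

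\emph{Step 1: Many separated weights.} Condition on $\bar w$ satisfying (W). By Lemma~\ref{l:local}(ii) there is a family $\cF$ of balanced sets without fresh elements such that $\mu(\cF)=\Omega(L^{-3/2})$ and $a(X)=(\xi,0,0)+O(1)$ on $\cF$. By \eqref{e:gibbs}, $\mu(X)=\Theta(L^{10}/N)$ on $\cF$. Hence $\Omega(NL^{-11.5})\le|\cF|\le N$.

For each $Y\in\cF$ apply Lemma~\ref{l:key} with $C=6$, $\theta=4\ell$, $m=D+\lceil2L/\ell\rceil$ and all $Y_i=Y$. With probability $1-O(N^{-4})$, none of these events occurs and at most $D_0$ sparse vectors are small. Then at most $D_0m\le L$ sets of $\cF$ have weight within $1/N$ of any given $w(Y)$, since otherwise we could greedily choose $m$ of them with no sparse difference. So the intervals $[w(X),w(X)+1/N]$, $X\in\cF$, cover measure at least $L^{-13}$ within a bounded distance of $0$.

\emph{Step 2: Covering by translates.} We now drop the conditioning on $\bar w$. Fix an integer $j\in[0,C_2L]$ and a point $t\in N^{-1}\Z\cap[-5,5]$, and condition on the weights of the elements that are not fresh. Let $U$ be the union of the intervals $[w(X),w(X)+1/N]$ over all balanced $X$ without fresh elements and with $x(X)\le jL$. Suppose that $U$ covers measure $L^{-13}$ as in Step 1.

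For a constant $g\ge16$, choose intervals $J_0,\dots,J_g$ of length $h/2$ such that consecutive ones intersect, $t\in J_g$, and $U_0=U\cap J_0$ has measure at least $L^{-14}$. For a large constant $C''$, form $g$ groups of $\lceil C''L\rceil$ disjoint swaps from the cheapest fresh elements on each side. These have reduced costs $O(\ell L)$. Let $U_{i+1}$ be the part of $J_{i+1}$ covered by the translates $U_i+w(R)$, where $R$ runs through group $i+1$.

The weight of a swap has density at least $h$ on $[-h,h]$. So each translate covers a given point of $J_{i+1}$ with probability at least $h|U_i|$. As long as less than half of $J_{i+1}$ is covered, the next translate adds measure at most $|U_i|$, and at least $h^2|U_i|/4$ in expectation. It therefore adds at least $h^2|U_i|/8$ with probability at least $h^2/8$. For large $C''$, Chernoff bounds give
\[
|U_{i+1}|\ge\min\{h/4,\ L|U_i|\}
\]
with probability $1-N^{-10}$. Hence $|U_{g-1}|\ge h/4$, and the last group then misses $t$ with probability at most $(1-h^2/4)^{C''L}\le N^{-10}$.

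Take a union bound over $j$ and $t$, and use Step 1 with $j=\xi+O(1)$. With probability $1-O(N^{-4})$, every real $t\in[-4,4]$ has a balanced set $X$ with
\[
t-2/N\le w(X)\le t,\qquad x(X)\le L(\xi+O(\ell)),\qquad \max_{e\in X}x_e=O(\ell L).
\]
By \eqref{e:dom}, this proves (i). For (ii), use (W) in the first layer above all elements of these sets. It contains a balanced set $Z$ of $O(L^{2/3})$ elements with $|w(S)-w(Z)|\le1$. Take $X$ for $t=w(S)-w(Z)$. Then $x(X\cup Z)\le C_2L^2/2+o(L^2)$, so $X\cup Z$ dominates $S$.
\end{proof}

\section{Connectedness of the Efficient Set}\label{s:upper}

We first show that an efficient basis can be moved toward $A_\lambda$ by a small exchange without losing efficiency. We then combine these local moves over all $\lambda$.

\begin{proposition}\label{p:descent}
There is a constant $K_1$ such that the following holds for $k=\lceil K_1\ell\rceil$ with probability $1-O(N^{-4})$. Every efficient set $S$ with $|w(S)|\le4$ and $|S|>4k$ has a balanced subset $R$ with $10\le|R|\le2k$ such that $S\setminus R$ is efficient.
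\end{proposition}
\begin{proof}
All constants below are independent of $K_1$, and $N$ is large in terms of $K_1$. We may assume that the event of Proposition~\ref{p:dense} occurs and that the set $\mathcal Z$ of small sparse vectors, which includes $0$, has at most $D_0$ members. Then
\begin{equation}\label{e:S}
x(S)\le L(\xi+C_4\ell),\qquad S\in\cS,\qquad|\bar w(S)|\le4+C_3 .
\end{equation}
If a vector has a positive entry on $S$, let its \emph{mark} be the first element of $S$ with a positive entry. Suppose that $R\subseteq S$ is balanced and that $X$ dominates $S\setminus R$. Then $X$ meets $R$, since otherwise $X\cup R$ would dominate $S$. Together with \eqref{e:dom}, this gives:
\begin{equation}\label{e:mark}
v=X-(S\setminus R)\ \text{ has a mark, this mark lies in }X\cap R,\ \text{ and }\ |w(v)|\le C_2L^2/N.
\end{equation}

Partition $S$ into swaps by pairing the elements of the two sides in the order of their reduced costs. Let $S^-$ be $S$ without its $k$ most expensive swaps. Put $t_i=(2D_0)^{-i}\varepsilon\delta L^2/4$. By (R3), a set of reduced cost at most $t_0$ has at most $\delta L/2$ elements.

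\emph{Case 1: $x(S^-)\le t_{D_0+1}$.} For some $i\in\{0,\dots,D_0\}$, no mark of a vector in $\mathcal Z$ has reduced cost in $(t_{i+1},t_i]$. Call such a mark \emph{protected} if its reduced cost is at most $t_{i+1}$. Let $R$ consist of the $k$ most expensive unprotected elements of $S$ on each side. Then
\[
x(S\setminus R)\le x(S^-)+D_0t_{i+1}\le t_i .
\]
If $X$ dominated $S\setminus R$, then $x(X)\le t_i$, and the vector $v$ of \eqref{e:mark} would be sparse and small. Its mark lies in $X$, so it would have reduced cost at most $t_i$ and would thus be protected. But it also lies in $R$. Hence $S\setminus R$ is efficient.

\emph{Case 2: $x(S^-)>t_{D_0+1}$.} Let $z_1\ge z_2\ge\cdots$ be the values $\langle y,a(R)\rangle$ of the swaps $R$ of $S^-$, and number these swaps accordingly. Since $y_1\ge y_0$ and $\bar w(S^-)=O(k)$, we have $\sum_iz_i\ge\gamma L$ for a constant $\gamma>0$. Each of these swaps has reduced cost at most $C_2L^2/k$, so $z_1=O(L/k)$.

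Put $k'=\lfloor\gamma'k\rfloor$, with a constant $\gamma'\in(0,1)$ so small that the first $4k'$ values sum to at most $\gamma L/4$. The values below $\gamma/(4C_3)$ also sum to at most $\gamma L/4$. Comparing the remaining values with the harmonic series, we find an index $q$ with
\[
q>4k',\qquad z_q\ge\gamma/(4C_3),\qquad qz_q\ge\gamma L/(3\ell).
\]
Put $\theta=k'z_q/2$, so that $\theta=\Omega(K_1\ell)$. Let $R$ consist of $k'$ of the first $q$ swaps, and let $X$ dominate $S\setminus R$. Then $x(X)\le x(S\setminus R)$ and $\bar w(X)=\bar w(S\setminus R)+O(1)$. By \eqref{e:S}, $\langle y,a(X)\rangle\le y_1\xi+O(\ell)-2\theta$. For large $K_1$, \eqref{e:gibbs} therefore gives
\begin{equation}\label{e:heavy}
\mu(X)\ge e^\theta L^5/N .
\end{equation}

Choose a constant $C$ with $|\cS|\le N^{C-5}$, and take $D$ from Lemma~\ref{l:key}. Put
\[
m=D+\lceil(C+1)L/\theta\rceil,\qquad q_0=k'+D_0m .
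\]
We have both $L/\theta=O(q/K_1)$ and $L/\theta=O(L/(K_1\ell))$. For large $K_1$ it follows that
\[
q_0\le q,\qquad 2q_0\le L/\sqrt\ell,\qquad(m+1)^{q_0}\le N .
\]

Suppose that $S\setminus R$ is dominated for every union $R$ of $k'$ swaps among the first $q_0$. We define $R_i$, $X_i$ and $v_i$ for $i=1,\dots,m$ in turn. At step $i$, a swap is \emph{blocked} if it contains the mark of a vector $v_j+v$ with $j<i$ and $v\in\mathcal Z$. At most $D_0m$ swaps are ever blocked. Let $R_i$ be the union of the first $k'$ unblocked swaps, let $X_i$ dominate $Y_i=S\setminus R_i$, and put $v_i=X_i-Y_i$.

By \eqref{e:mark}, the mark of $v_i$ lies in $R_i$. Hence $v_i-v_j\notin\mathcal Z$ for $j<i$. As $v_i-v_j$ is small, it is not sparse. Together with \eqref{e:heavy}, this is the event of Lemma~\ref{l:key} for $Y_1,\dots,Y_m$.

It remains to take a union bound, conditional on $\bar w$. The numbering of the swaps and the parameters $\theta,m,q_0$ are determined by $S$. The sequence $(R_i)$ is determined by the times at which the first $q_0$ swaps become blocked, so there are at most $N$ possible sequences for each $S$. The probability that one of these events occurs for some $S$ satisfying \eqref{e:S} is at most $|\cS|\cdot N\cdot2N^{-C}\le2N^{-4}$.
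\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Put $N_0=(\log\log n)^{1/4}$. Apply Lemma~\ref{l:reg} and Proposition~\ref{p:descent} for all $N=\sqrt j\in[N_0,n]$ with $j\in\Z$, and do the same with $c$ and $b$ interchanged. The failure probabilities sum to $O(\sum_{j\ge N_0^2}j^{-2})=o(1)$.

As $\lambda$ runs from $0$ to $\infty$, the minimizer of $u_\lambda$ changes by single swaps, since almost surely no two pairs of elements tie at the same $\lambda$. So the supported bases form a path in $G_1$. Any other efficient basis $B$ satisfies
\[
c(A')\le c(B)\le c(A''),\qquad b(A'')\le b(B)\le b(A')
\]
for two consecutive supported bases $A',A''$. Both are optimal for some $\lambda^*$. Define
\[
\operatorname{gap}(B)=\inf_{\lambda>0}\Bigl(u_\lambda(B)-\min_{B'}u_\lambda(B')\Bigr).
\]
The infimum is attained at $\lambda^*$, as one sees by comparing $B$ with the convex combination of $A'$ and $A''$ that has the same value of $b$.

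We show that, within $O(\log\log n)$ swaps of $B$, there is either a supported basis or an efficient basis $B'$ with $u_{\lambda^*}(B')<u_{\lambda^*}(B)$. In the second case $\operatorname{gap}(B')<\operatorname{gap}(B)$, so this proves the theorem. The assertion is unchanged if we interchange $c$ and $b$ and replace $\lambda^*$ by $1/\lambda^*$. We may therefore assume $\lambda^*\le1$.

Suppose that $n\lambda^*\ge N_0$. Choose $N=n\lambda$ from our list with $|N-n\lambda^*|\le1/N$. If $e\in A_\lambda\setminus A'$ and $f\in A'\setminus A_\lambda$, then $u_{\lambda^*}(f)\le u_{\lambda^*}(e)$, and hence $x_e+x_f\le1/N$. By (R4), $|A'\setminus A_\lambda|\le2$. So $S=A_\lambda\triangle B$ has $|w(S)|\le3$. If $|S|\le4k$, with $k$ as in Proposition~\ref{p:descent}, then $B$ is within $2k$ swaps of $A_\lambda$. Otherwise the proposition gives an efficient basis $B'=B\triangle R$, and (R4) yields
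\[
n\bigl(u_{\lambda^*}(B)-u_{\lambda^*}(B')\bigr)=x(R)+(n\lambda^*-N)w(R)\ge\frac{|R|-4}N-\frac{|R|}{2N}>0 .
\]

Finally, suppose that $n\lambda^*<N_0$. Let $A_0$ and $x^0_e$ be the optimal basis and the reduced costs for $\lambda=0$. With high probability, at most $3z$ elements have $x_e^0\le z$, both for $z=N_0$ and for $z=3N_0^2$. As above, all elements of $A_0\triangle A_{N_0/n}$ have $x^0_e\le N_0$. Since $c(B)\le c(A'')\le c(A_{N_0/n})$, we get $x^0(A_0\triangle B)\le3N_0^2$. Hence $|A_0\triangle B|\le9N_0^2=o(\log\log n)$.
\end{proof}

\section{Isolated Efficient Bases}\label{s:lower}

We construct an isolated vertex near one supported basis with probability $n^{-o(1)}$, and then use many values of $\lambda$. The construction starts from a set $S$ slightly above the critical level and conditions on its survival. A reserved group of elements, whose weights are exposed last, produces dominating sets for all neighbors of $S$.

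\subsection{One Supported Basis}

\begin{proposition}\label{p:isolated}
Suppose that the core weights are uniform on $[-1/2,1/2]$, and let $k=\lfloor\kappa_1\ell\rfloor$ for a sufficiently small constant $\kappa_1>0$. There are a balanced set $S\in\cS$ and an event of probability at least $\exp(-O(L^{3/4}))$, determined by the core weights, on which $S$ is efficient and every balanced set $T$ with $0<|S\triangle T|\le2k$ is dominated.
\end{proposition}
\begin{proof}
Let $\nu$ be the measure of Lemma~\ref{l:gibbs} in $\R^2$ for $H=L+3\ell/4$. It does not depend on the weights. In this proof $\xi$, $y$ and $p_e$ refer to $\nu$, so that
\begin{equation}\label{e:nu}
1/\nu(X)=NL^{3/4}\exp\bigl(y_1(x(X)/L-\xi)+y_2s(X)\bigr).
\end{equation}
Let $S$ consist of the $j$ cheapest elements on each side, with $j$ minimal such that $x(S)\ge\xi L$. By (R2), $S$ has $O(L)$ elements, each of reduced cost $O(L)$. Thus $x(S)=\xi L+O(L)$ and $S\in\cS$.

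We divide the core into three parts. An element is \emph{early} if $x_e\le\ell L/(2y_1)$. This includes $S$ and layer $1$. The \emph{decoys} are the $\lfloor L\rfloor$ cheapest elements $f$ with $s_f=1$ and $x_f\ge x^*:=7\ell L/(6y_1)$. They satisfy $x_f=x^*+O(L)$ and $p_f=\Theta(L^{-7/6})$. The remaining core elements are \emph{late}. A subset of the core is \emph{plain} if it contains no decoy. Note that the $p_e$ of the elements that are not early sum to $\Theta(\sqrt L)$.

Let $\Delta(X)=\max\{0,x(S)-x(X)\}/N$ be the length of the interval in \eqref{e:dom}. If $X$ is balanced and $i\le(x(S)-x(X))/L<i+1$ with $i\geq0$, then \eqref{e:nu} gives
\begin{equation}\label{e:shell}
\Delta(X)\le O(L^{7/4})\,(i+1)e^{-y_1i}\,\nu(X).
\end{equation}
Let $\cA$ be any family in which membership does not depend on layer $1$. Summing \eqref{e:shell} over $i$ and using Lemma~\ref{l:local}(i) with $d=1$, we obtain
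\begin{equation}\label{e:haz}
\sum_{X\in\cA,\ s(X)=0}\Delta(X)=O(L^{3/4})\,\nu(\cA).
\end{equation}

\emph{Step 1: Early elements.} Put $M=4R_0(2C_0+1)$. With probability at least $1/2$, the early weights have the following properties.
\begin{itemize}
\item[(E1)] Both $w(S)$ and $\sum_{e\text{ early}}p_ew_e$ are $O(\sqrt L)$.
\item[(E2)] In layer $1$, each sign pattern of $(s_e,w_e)$ is taken by at least $L/M$ elements with $1/(2M)\le|w_e|\le1/M$.
\item[(E3)] No set of early elements dominates $S$.
\end{itemize}
Indeed, (E1) and (E2) follow from Chebyshev's inequality. By \eqref{e:haz}, (E3) fails with probability $O(L^{3/4})\exp(-\Omega(\sqrt L))$.

By (E2), whatever the late weights are, Lemma~\ref{l:local} applies with $d=2$, $\beta=2C_0+1$ and $g_e=(x_e/L,Mw_e)$, where $w_e$ is replaced by $0$ for decoys. Here $\Gamma$ consists of the elements in (E2). The choice of $M$ ensures that part (ii) of the lemma locates the weight to within $1/4$. By (E1), the mean weight is $O(\sqrt L)$. Part (i) improves \eqref{e:haz} to
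\begin{equation}\label{e:haz2}
\sum\Delta(X)=O(L^{1/4})\,\nu(\cA)
\end{equation}
if the sum is further restricted to sets whose plain part has its weight in a given unit interval.

\emph{Step 2: Late elements.} Expose the late weights in increasing order of reduced cost. Let $\cA_e$ be the family of plain sets whose most expensive element is $e$. By \eqref{e:haz}, given the earlier weights, a set of $\cA_e$ dominates $S$ with probability $O(L^{3/4})\nu(\cA_e)$.

These bounds sum to $O(L^{3/4})$. Each of them is $o(1)$, since the sets of $\cA_e$ avoid the next layer and hence $\nu(\cA_e)\le p_e\exp(-\Omega(Lp_e))=O(1/L)$. In the last layer, $p_e$ itself is $O(1/L)$. So with conditional probability at least $\exp(-O(L^{3/4}))$, no plain set dominates $S$.

\emph{Step 3: Decoys.} For a decoy $f$, let $F_f\subseteq[-1/2,1/2]$ be the set of values of $w_f$ for which $X\cup\{f\}$ dominates $S$ for some plain $X$. It is determined by the early and late weights. By \eqref{e:haz2}, $|F_f|=O(L^{1/4}p_f)=O(L^{-11/12})$.

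Let $\cE$ be the event that Steps 1 and 2 succeed and $w_f\notin F_f$ for all decoys. Then
\[
\Pr(\cE)\ge\exp(-O(L^{3/4})).
\]
In particular, an event of probability $N^{-\Omega(1)}$ has probability $o(1)$ conditional on $\cE$.

Given $\cE$ and the early and late weights, the $w_f$ are independent and uniform on $[-1/2,1/2]\setminus F_f$. Their densities on these sets lie between $1$ and $2$. A set $X$ with $j\ge2$ decoys then dominates $S$ with probability at most $2\Delta(X)$, and only if its plain part has weight within $j$ of $w(S)$. By \eqref{e:haz2}, these probabilities sum to at most
\[
\sum_{j\ge2}O(jL^{1/4})\,O(L^{-1/6})^j=o(1).
\]
So conditional on $\cE$, the set $S$ is efficient with probability $1-o(1)$.

\emph{Step 4: Candidates for dominating a neighbor.} Let $T$ be balanced with $0<|S\triangle T|\le2k$. Then $|w(T)-w(S)|\le k$. By (E1) and Proposition~\ref{p:dense}(ii), we need only consider $T\in\cS$. There are $\exp(O(\ell^2))$ such sets, and each has $x(T)\ge x(S)-O(kL)$.

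Fix $T$ and an element $e_0\in S\triangle T$. Let $\cK$ be the family of plain sets $X$ that agree with $S$ on $e_0$ and satisfy
\[
s(X)=-1,\qquad|w(X)-w(T)|\le1/4,\qquad x(X)+\max_{f\text{ decoy}}x_f\le\min\{x(S),x(T)\}-L .
\]
Under $\nu$, the event that $X$ is plain and agrees with $S$ on $e_0$ has probability $\Omega(1)$. Conditioning on it preserves independence and changes the means by $O(1)$. Apply Lemma~\ref{l:local}(ii) to the conditioned measure, with target weight $w(T)$ and target reduced cost $\xi L-x^*-CkL$ for a large constant $C$. This gives a subfamily of $\cK$ of measure $\Omega(L^{-3/2})$ on which $1/\nu(X)\ge NL^{3/4-7/6}e^{-O(k)}$. Put $Q=NL^{-23/12}$. For small $\kappa_1$ we conclude that, on $\cE$,
\begin{equation}\label{e:K}
|\cK|\ge QL^{-0.01}.
\end{equation}
For $X\in\cK$ let $J_X\subseteq[-1/2,1/2]$ be the interval of length $L/N$ with right endpoint $w(T)-w(X)$. If $w_f\in J_X$, then $X\cup\{f\}$ dominates $T$ by \eqref{e:dom}.

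\emph{Step 5: The conditioning spares these candidates.} We show that, apart from a part of $\cE$ of probability $N^{-\Omega(1)}$,
\begin{equation}\label{e:free}
\Bigl|\bigcup_{X\in\cK}J_X\setminus F_f\Bigr|\ge L^{-0.93}\qquad\text{for all decoys }f.
\end{equation}
Let $\cG$ be the family of plain sets with
\[
s(X)=-1,\qquad x(X)\le x(S)-x^*,\qquad|w(X)-w(S)|\le k+1 .
\]
It contains $\cK$. The set $F_f$ is covered by the intervals of length $\Delta(X'\cup\{f\})$ with right endpoints $w(S)-w(X')$, $X'\in\cG$. Put $\eta=L^{1.01}/N$. By \eqref{e:shell}, the intervals longer than $\eta$ have total length $\exp(-\Omega(L^{0.01}))$, and we may ignore them.

Let $\tilde w$ be the rounding of the weights with mesh $L^{-3/4}$. For an integer $t$ with $|t|\le L$, define $\cG_t$ like $\cG$, but with the last condition replaced by $|\tilde w(X)-t|\le k+3$. All sets in $\cG$ and $\cG_t$ have $\nu(X)\ge1/N$, by \eqref{e:nu}. Under $\nu$, the difference $w(X)-\tilde w(X)$ is a sum of independent terms bounded by $L^{-3/4}$, with variance $O(L^{-1/2})$. By Bernstein's inequality, it is within $1$ of its mean except with probability $\exp(-\Omega(\sqrt L))$. Hence, for some $t$, all but $N\exp(-\Omega(\sqrt L))$ sets of $\cG$ lie in $\cG_t$. We may ignore the exceptional sets and their intervals as well.

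By (E2), Lemma~\ref{l:local}(i) also applies with $\tilde w$ in place of $w$. Together with \eqref{e:nu}, it gives $|\cG_t|=O(kQ)\le QL^{0.01}$ on $\cE$.

Call $X\in\cG_t$ \emph{crowded} if for some $X'\in\cG_t$ one of the vectors
\[
v=X-X',\qquad v=X-X'+S-T
\]
is non-zero and has $|w(v)|\le\eta$. For $X\in\cK$ the second vector is never zero, because of its entry at $e_0$. So the intervals $J_X$ of the uncrowded sets $X\in\cK\cap\cG_t$ are disjoint from each other and from the remaining intervals covering $F_f$. By \eqref{e:K}, and since $11/12+0.01<0.93$, inequality \eqref{e:free} holds if fewer than $QL^{-0.02}$ sets are crowded.

To prove this bound, fix $t$ and condition on $\tilde w$ with $|\cG_t|\le QL^{0.01}$. By Lemma~\ref{l:sparse}, we may discard the outcomes in which a non-zero sparse vector is small. Each vector $v$ as above then has more than $\delta L$ non-zero entries in $P$. It determines $X$ on at least $\delta L-2k$ elements of $P$. Since $\nu(X)\ge1/N$, it can belong to at most $N^{1-\Omega(1)}$ sets $X$.

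Let $m=\lfloor\gamma L\rfloor$ for a small constant $\gamma>0$. A subspace of dimension less than $m$ contains at most $5^m$ of these vectors, and they belong to at most $QL^{-0.02}/2$ sets in total. Suppose that at least $QL^{-0.02}$ sets are crowded. By successive choice, we then obtain at least $(QL^{-0.02}/2)^m$ sequences of $m$ triples $(X,X',v)$ whose vectors are linearly independent and satisfy $|w(v)|\le\eta$. By Lemma~\ref{l:anti}, the expected number of such sequences is at most $O(|\cG_t|^2\eta L^{3/4})^m$. Markov's inequality bounds the probability by
\[
O\bigl(QL^{0.04}\eta L^{3/4}\bigr)^m=O\bigl(L^{1.8-23/12}\bigr)^m\le N^{-\Omega(1)} .
\]
A union bound over $t$ proves the assertion about \eqref{e:free}.

\emph{Step 6: Conclusion.} Conditional on $\cE$, inequality \eqref{e:free} holds for all $T$ with probability $1-o(1)$. For a given $T$, it depends only on the early and late weights and on the weights in $T$. Given these weights and $\cE$, it implies that each decoy outside $T$ independently produces a set dominating $T$ with probability at least $L^{-0.93}$. All of them fail with probability at most $\exp(-L^{0.07}/2)$. This remains $o(1)$ after summing over the $\exp(O(\ell^2))$ sets $T$. Together with Step 3, the proposition follows.
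\end{proof}

\subsection{Many Supported Bases}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Let $J=\lfloor n^{0.01}\rfloor$ and $\lambda_j=\rho(1+j/J)/2$ for $j=1,\dots,J$. Regard the elements as random points $(c,b)$ in the unit square, and put $u^j=c+\lambda_j(b-1/2)$. \emph{Strip} $j$ is the region $|u^j-r/n|\le n^{-0.4}$. For values $t$ in this range we have $\Pr(u^j\le t)=t$, and given $u^j=t$, the coordinate $b$ is uniform on $[0,1]$. The \emph{trimmed strip} is the part with $|b-1/2|>n^{-0.3}$. A point in trimmed strip $i$ lies outside every other strip $j$, and the sign of $(j-i)(b-1/2)$ determines on which side.

Condition on the following data:
\begin{itemize}
\item the positions of all points outside the trimmed strips,
\item for each remaining point, the index $j$ of its strip and its value of $u^j$,
\item for each trimmed strip, the number of its points with $b>1/2$.
\end{itemize}
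These data determine the number of points below strip $j$ and all values of $u^j$ in it. They therefore determine whether the core for $\lambda_j$ lies in trimmed strip $j$ and, if so, its reduced costs and sides. By Lemma~\ref{l:reg}, Chernoff bounds and a union bound, the following holds for all $j$ with high probability. The core lies in the trimmed strip, $u_{\lambda_j}$ is regular, and the trimmed strip has $\Theta(n^{0.6})$ points, of which a fraction $1/2+O(n^{-0.25})$ has $b>1/2$.

Given such data, the values of $b$ in different trimmed strips are independent. Within one of them, the values $|b-1/2|$ are independent and uniform, and their signs are arranged uniformly at random. A core has $O(\log^3n)$ elements. So its weights, with $b_0=1/2$, are within total variation distance $n^{-0.2}$ of independent uniform variables on $[-1/2,1/2]$.

The events of Proposition~\ref{p:isolated} for $\lambda_1,\dots,\lambda_J$ are thus conditionally independent, and each has probability at least $n^{-o(1)}$. With high probability, at least $n^{1/200}$ of them occur. Each gives an isolated vertex of $G_k$ for all $k\le(\kappa_1/2)\log\log n$, and this vertex is within $O(\log n)$ swaps of $A_{\lambda_j}$.

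Finally, for $i\neq j$ the region below strip $i$ and above strip $j$ has area $\Omega(1/J)$. So with high probability any two of the bases $A_{\lambda_j}$ differ in $\Omega(n^{0.99})$ elements, and the isolated vertices are distinct.
\end{proof}

\section{Conclusions}\label{s:concl}

For uniform matroids with independent uniform coefficients, large instances are non-connected with high probability. A search that moves only between efficient bases therefore misses part of the efficient set for every fixed exchange size. Exchanges of size $\Theta(\log\log n)$ are necessary and sufficient for such a search to reach all of it.

Our results are asymptotic. The proofs compare small powers of $\log n$ and give no useful estimate of the instance size at which non-connectedness becomes likely, so they are compatible with the experiments in \cite{GKR,GKS,LPF}. They do not cover the correlated instances with small integer coefficients used in \cite{GKS}. It remains open how large the coefficient range must be for Theorem~\ref{t:main}(b) to hold, and whether random spanning tree problems have the same threshold.

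\end{document}
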